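# LOT SIZING WITH INVENTORY BOUNDS AND FIXED COSTS IN NEAR-LINEAR TIME

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that the $n$-period lot-sizing problem with time-varying inventory bounds, unbounded orders, and fixed and linear costs on orders and inventory can be solved in $O(n\log^2 n)$ time. The costs need not be nonspeculative. The best established bound we know of is $O(n^2)$, and algebraic computation trees need $\Omega(n\log n)$ steps. Our bound also holds with bounded backlogging and with fixed-charge sales. For lower semicontinuous piecewise linear inventory costs with bounded domains and $N$ breakpoints in total, we give an $O(N^{3/2}\log N)$ algorithm. Any smaller exponent would give a truly subcubic algorithm for minimum-weight triangles. Finally, we solve stochastic lot sizing with inventory bounds and fixed costs on any scenario tree with $n$ nodes in $O(n^{5/3}\log n)$ time.

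Key words: Lot sizing, inventory bounds, fixed-charge networks, dynamic programming, complexity.

## 1. INTRODUCTION

In the *lot-sizing problem with bounded inventory* (LSBI) of Atamtürk and Küçükyavuz (2005), known demands over $n$ periods must be met from orders of unrestricted size. The stock carried out of each period may not exceed a given bound. Orders and stock each incur a fixed and a linear cost, and all data may vary with time. In this paper we solve LSBI exactly in $O(n\log^2 n)$ time. The algorithm is a special case of a method for fixed-charge flows on a capacitated path with uncapacitated side arcs.

**Motivation.** Without inventory bounds, lot sizing has been solvable in $O(n\log n)$ time since the early 1990s. With bounds, the established running time has remained quadratic unless the costs are restricted. The usual restriction rules out buying ahead of a price increase, which is a main reason for a warehouse to fill up.

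The difficulty comes from stretches of periods that begin with a full warehouse and end with an empty one. The single order in such a stretch may fall in any of several periods. The bounds and the nonnegativity of the order then tie the first period, the order period and the last period together.

Atamtürk and Küçükyavuz (2005) also propose LSBI as a first step toward understanding paths in capacitated fixed-charge networks. We therefore allow side arcs in both directions and general piecewise linear costs on the path.

**Relevant literature.** Wagner and Whitin (1958) solve the problem without bounds in $O(n^2)$ time. Federgruen and Tzur (1991), Wagelmans et al. (1992) and Aggarwal and Park (1993) reduce this to $O(n\log n)$.

Love (1973) gives the first polynomial algorithm for bounded inventory. Algorithms with running time $O(n^2)$ are due to Toczyłowski (1995) and to Liu (2008), as corrected by Önal et al. (2012). Atamtürk and Küçükyavuz (2008) reach $O(n^2)$ with fixed inventory costs, and Hwang and van den Heuvel (2012) with backlogging and concave costs. Faster algorithms exist for linear costs (Sedeño-Noda et al., 2004) and for nonspeculative costs (Hwang and van den Heuvel, 2012). Papadopoulos (2025) gives one for a discount model with nonincreasing prices and no setup costs.

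An $O(n\log n)$ bound with setup costs has been announced twice. The algorithm of Gutiérrez et al. (2008) is shown to be incorrect by van den Heuvel et al. (2011). The abstract of the report by Hwang and van den Heuvel (2010) states the bound for fixed-charge costs, but the abstract of its 2012 journal version no longer does. We have not checked the algorithm in that report, and we know of no refereed proof of a subquadratic bound that has stood.

Wolsey and Yaman (2018) study the warehouse problem, which has fixed-charge sales as well as orders. For stochastic lot sizing on general scenario trees, the best bounds we know of are quadratic in the number of nodes (Huang and Küçükyavuz, 2008; Guan and Liu, 2010).

We use several known techniques. Lower envelopes of lines appear in Wagelmans et al. (1992). Evaluating a dynamic program only on the boundaries of blocks is familiar from sequence alignment (Crochemore et al., 2003). Proposition 2 combines the stack method of Galil and Giancarlo (1989) with a simultaneous binary search in the style of Overmars and van Leeuwen (1981). The slabs of Section 5 follow an idea of Overmars and Yap (1991). Our contribution is a partition of the lot-sizing state space into rectangles whose interiors never need to be evaluated.

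**Outline.** Section 2 defines the model. Section 3 solves it in time nearly linear in the total perimeter of a suitable family of rectangles. Section 4 constructs a family of perimeter $O(n\log n)$ for LSBI and related models. Section 5 treats general piecewise linear inventory costs and scenario trees. Section 6 concludes, and the lower bounds are in the Appendix.

## 2. FIXED-CHARGE FLOW ON A CAPACITATED PATH

For periods $k\le \ell$, let $[k,\ell]=\{k,\dots,\ell\}$. The inventory $i_t$ at the end of period $t\in[0,n]$ costs $c_t(i_t)$. Each period $t\in[1,n]$ has a demand $d_t$ and one side arc with flow $y_t$, fixed cost $f_t$ and unit cost $p_t$. The side arc is an order if $\varepsilon_t=1$ and a sale if $\varepsilon_t=-1$. The problem is

$$
\text{(FCP)}\qquad
\begin{aligned}
\min\ & \sum_{t=1}^n (f_tx_t+p_ty_t)+\sum_{t=0}^n c_t(i_t)\\
\text{s.t. }\ & i_{t-1}+\varepsilon_ty_t-i_t=d_t, && t\in[1,n],\\
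& y_t\ge 0,\quad y_t(1-x_t)=0,\quad x_t\in\{0,1\}, && t\in[1,n].
\end{aligned}
$$

**Assumptions.**

- (A1) $f_t\ge 0$. The value $f_t=\infty$ means that the side arc is absent.
- (A2) $c_t:\mathbb R\to\mathbb R\cup\{\infty\}$ is lower semicontinuous and is given with a finite nonempty set of breakpoints. Between consecutive breakpoints it is affine or identically $\infty$. It is $\infty$ below the first breakpoint and above the last.

LSBI is the case in which every $\varepsilon_t=1$, $c_t(0)=0$, $c_t(i)=g_t+h_ti$ for $0<i\le u_t$, and $c_t=\infty$ elsewhere. The bounds $u_t$ are finite. Taking $f_t,g_t\ge0$ loses nothing, since a binary variable with negative cost can be fixed at one.

Running times count arithmetic operations and comparisons. All our algorithms are deterministic.

**Notation.** Let $N$ be the total number of breakpoints. Let $d_{1t}=d_1+\dots+d_t$, and call $v_t=i_t+d_{1t}$ the *level* in period $t$. Put $H_t(v)=c_t(v-d_{1t})$, let $B_t$ be the breakpoint set of $H_t$, and put $q_t=\varepsilon_tp_t$.

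A *plan* is a sequence $v_0,\dots,v_n$ with $\varepsilon_t(v_t-v_{t-1})\ge0$ for all $t$. It *moves* in period $t$ if $v_t\ne v_{t-1}$. FCP asks for a plan minimizing

$$\sum_{t=0}^n H_t(v_t)+\sum_{t:\,v_t\ne v_{t-1}}\bigl(f_t+q_t(v_t-v_{t-1})\bigr).$$

A plan is feasible if this cost is finite.

**Definition 1.** An *anchor* is a point $(t,v)$ with $v\in B_t$ and $H_t(v)<\infty$. Its *track* is $I\times\{v\}$, where $I$ is the maximal interval of periods containing $t$ such that $H_s(v)<\infty$ for all $s\in I$. A *run* of a plan is a maximal interval of periods with constant level. A feasible plan is *anchored* if every run has a period $t$ for which $(t,v_t)$ is an anchor.

Every point $(t,v_t)$ of an anchored plan lies on a track. The next statement is the block structure of Love (1973) and Swoveland (1975) in our setting.

**Proposition 1.** *If FCP is feasible, it has an optimal plan that is anchored. The same holds under the extra constraint $v_n=b$ if $(n,b)$ is an anchor.*

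*Proof.* The cost is lower semicontinuous and is finite only on a bounded set, so an optimum exists. Choose one that minimizes the number of runs plus the number of runs without an anchor.

Suppose a run $[k,\ell]$ at level $v$ has no anchor. Under the extra constraint it is not the last run. Let $(\alpha,\beta)$ be the maximal open interval around $v$ that avoids $B_k\cup\dots\cup B_\ell$ and the levels of the adjacent runs. This interval is bounded by (A2).

As the level of the run varies in $(\alpha,\beta)$, the plan stays feasible and its cost is affine. By optimality the cost is constant. By lower semicontinuity, the level $\alpha$ is optimal as well. At that level the run merges with a neighbor or acquires an anchor, which contradicts our choice. $\square$

**Example 1.** Consider LSBI with $n=7$, $d_t=2$ and $u_t=9$. The anchors are $(t,2t)$ and $(t,2t+9)$. The track of $(5,10)$ is $[1,5]\times\{10\}$. The plan $(9,9,9,12,12,12,12,14)$ is anchored at $(0,9)$, $(6,12)$ and $(7,14)$. $\square$

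## 3. DYNAMIC PROGRAMMING OVER TILES

The tracks may contain $\Theta(n^2)$ points, even for LSBI. We cover them by rectangles and compute costs only in the first and last period of each rectangle.

**3.1. Moves inside a rectangle.** The following subroutine handles all moves between levels of one rectangle at once.

**Proposition 2.** *Let $a_1<\dots<a_m$, let $F_1,\dots,F_m\in\mathbb R\cup\{\infty\}$, and let $(\varphi_s,\sigma_s)$, $s=1,\dots,r$, be pairs of reals. The values*

$$G_j=\min\{F_i+\varphi_s+\sigma_s(a_j-a_i): i\le j,\ s\le r\},\qquad j=1,\dots,m,$$

*and their minimizers can be computed in $O((m+r)\log(m+r))$ time.*

*Proof.* Compute the pieces of the concave function $\psi(\delta)=\min_s(\varphi_s+\sigma_s\delta)$ on $\mathbb R$, and discard the lines that give no piece. For finite $F_i$, let $M_i(\theta)=F_i+\psi(\theta-a_i)$. By concavity, $M_j-M_i$ is nondecreasing for $i<j$.

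Call $\beta\in\mathbb R\cup\{\pm\infty\}$ a *switch point* of $i<j$ if $M_j\le M_i$ up to $\beta$ and $M_j\ge M_i$ from $\beta$ on. We first find a switch point in $O(\log(r+1))$ time.

Let $\sigma=(F_j-F_i)/(a_j-a_i)$. The copy of line $s$ in $M_j$ minus its copy in $M_i$ is the constant $(\sigma-\sigma_s)(a_j-a_i)$. Let $A$ be the minimum of the copies in $M_j$ with $\sigma_s>\sigma$. Let $A'$ be the minimum of the copies in $M_i$ with $\sigma_s\le\sigma$. Then

$$A\ge M_j,\qquad A'\ge M_i,\qquad \min\{A,A'\}=\min\{M_i,M_j\}.$$

If $A$ has no lines, take $\beta=-\infty$. If $A'$ has none, take $\beta=\infty$. Otherwise $A-A'$ is strictly increasing and has a unique zero $\beta$, which is a switch point by the display.

To locate $\beta$, subtract $\sigma\theta$ from both functions, so that $A$ is increasing and $A'$ is nonincreasing. Their breakpoints are translates of contiguous parts of the breakpoint list of $\psi$. Each breakpoint and the value there are thus available in constant time.

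For each function, keep the range of breakpoints whose position relative to $\beta$ is unknown. Let $\theta$ and $\theta'$ be the medians of these ranges. By monotonicity,

$$A(\theta)\le A'(\theta')\ \Rightarrow\ \min\{\theta,\theta'\}\le\beta,\qquad A(\theta)>A'(\theta')\ \Rightarrow\ \max\{\theta,\theta'\}>\beta.$$

Either outcome halves one range. When a range is empty, we know a line of that function that is active at $\beta$. Its difference with the other function is strictly monotone and vanishes at $\beta$, so an ordinary binary search finishes.

Now process $j=1,\dots,m$ and maintain the minimum $E$ of the functions inserted so far. Store $E$ as a partition of $\mathbb R$ into intervals, each with an index $i$ such that $E=M_i$ on it. Keep the intervals in an array used as a stack, with the leftmost on top.

If $F_j$ is finite, insert $M_j$ as follows. Compute the switch point $\beta$ of the top index and $j$.

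- If $\beta$ is at least the right end of the top interval, then $M_j\le E$ on that interval. Pop it and repeat.
- Otherwise let $\gamma$ be the larger of $\beta$ and the left end. Since $M_j-E=\max_i(M_j-M_i)$ is nondecreasing, $M_j\ge E$ from $\gamma$ on. Trim the top interval to start at $\gamma$, and stop.

Assign the uncovered left part of $\mathbb R$, if any, to $j$. After index $j$ is processed, $G_j=E(a_j)$ is found by binary searches in the stack and in $\psi$. Each index is pushed at most once, so $O(m)$ switch points are computed in total. $\square$

**3.2. The sweep.** We now specify which families of rectangles can be used.

**Definition 2.** A *tile* is a set $[k,\ell]\times W$, where $W$ is a finite nonempty set of levels. Its *span* is $\operatorname{conv}(W)$. A *tiling* is a finite family of tiles such that:

- (T1) every point of every track lies in a tile;
- (T2) distinct tiles with a common period have disjoint spans;
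- (T3) if a tile has $k<\ell$, then for all $t\in[k,\ell]$ its span avoids $B_t$ and $H_t$ is finite on its span.

The *size* of the tiling is the sum of $\ell-k+1+|W|$ over its tiles.

A tile with several periods contains no anchor. An anchored plan that arrives in it by a move therefore cannot move again until the tile ends. Hence the cost of leaving a tile depends only on the costs in its first period. This observation is the basis of the algorithm.

**Theorem 3.** *Given a tiling of size $S$, FCP can be solved in $O((S+N)\log(S+N))$ time. The same computation gives, for every anchor $(n,b)$, the least cost of a plan with $v_n=b$.*

*Proof.* For a tile $R=[k,\ell]\times W$ with $k<\ell$, let $\Lambda_t=H_{k+1}+\dots+H_t$ for $t\in[k,\ell]$, with $\Lambda_k=0$. By (T3), $\Lambda_t$ is affine on the span of $R$. Denote its slope by $\lambda_t$.

(*Algorithm*) We compute a label $F(t,v)$ for each point in the first or last period of its tile, starting with $F(0,v)=H_0(v)$. Step $t=1,\dots,n$ involves three kinds of *items*:

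- *through tiles*, which contain both periods $t-1$ and $t$;
- *old points* $(t-1,a)$, whose tile ends in period $t-1$;
- *new points* $(t,b)$, whose tile starts in period $t$.

By (T2), the span of a through tile meets neither another such span nor the level of an old or new point. So the items are ordered by level, with ties only between an old and a new point. An item *precedes* another if it is strictly lower and $\varepsilon_t=1$, or strictly higher and $\varepsilon_t=-1$.

The *offer* of an old point is $F(t-1,a)-q_ta$. The offer of a through tile $[k,\ell]\times W$ is

$$\min_{a\in W}\{F(k,a)+\Lambda_{t-1}(a)-q_ta\}.\tag{1}$$

For an item $X$, let $\mu_t(X)$ be $f_t$ plus the least offer of an item preceding $X$. Empty minima and missing labels are $\infty$. Each new point receives the label

$$F(t,b)=H_t(b)+\min\{F(t-1,b),\ \mu_t(t,b)+q_tb\}.\tag{2}$$

For each through tile $R=[k,\ell]\times W$ with $\ell=t$, and each $b\in W$, we set

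$$F(\ell,b)=\Lambda_\ell(b)+\min\{F(k,b),\ E_1(b),\ E_2(b)\},\tag{3}$$

where

$$
\begin{aligned}
E_1(b)&=\min\{\mu_s(R)+q_sb-\Lambda_{s-1}(b): k<s\le\ell\},\\
E_2(b)&=\min\{F(k,a)+f_s+(q_s-\lambda_{s-1})(b-a): k<s\le\ell,\ a\in W,\ \varepsilon_s(b-a)\ge0\}.
\end{aligned}
$$

The output is the least label in period $n$.

(*Correctness*) The terms of (2) describe staying at $b$ and moving to $b$. The terms of (3) describe staying at $b$, entering $R$ from another item in period $s$, and moving within $R$ in period $s$. The last option costs

$$F(k,a)+\Lambda_{s-1}(a)+f_s+q_s(b-a)+\Lambda_\ell(b)-\Lambda_{s-1}(b),$$

which agrees with $E_2$. If $a=b$, this expression overcharges by $f_s\ge0$. By induction, every finite label $F(t,v)$ is at least the cost of some feasible partial plan ending at $(t,v)$. Stored minimizers recover that plan.

Conversely, fix an anchored plan, and let $C_t$ be its cost through period $t$. By (T1), every $(t,v_t)$ lies in a tile. We show by induction on $t$ that $F(t,v_t)\le C_t$ whenever $(t,v_t)$ has a label. This is clear for $t=0$. For the induction step we need the following claim.

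> Suppose the plan moves from level $a$ in a period $s\le t$. Then $(s-1,a)$ belongs to an item of step $s$ whose offer is at most $C_{s-1}-q_sa$. If this item is a through tile starting in period $k$, the plan is at level $a$ throughout $[k,s-1]$.

For an old point, the claim is the induction hypothesis. For a through tile, the run ending in period $s-1$ has an anchor. By (T3) this anchor is not in the tile, so it occurs before period $k$. The plan is therefore at level $a$ throughout $[k,s-1]$, and $C_{s-1}=C_k+\Lambda_{s-1}(a)$. Since $F(k,a)\le C_k$, the claim follows from (1).

Let $b=v_t$, and suppose first that $(t,b)$ is a new point. If $v_{t-1}=b$, then $(t-1,b)$ is an old point by (T2), and the first term of (2) gives the inequality. Otherwise the item containing $(t-1,v_{t-1})$ precedes $(t,b)$. The claim and the second term of (2) then give the inequality.

Suppose next that $(t,b)$ is in a tile $R=[k,t]\times W$ with $k<t$. If the plan is constant on $[k,t]$, use the first term of (3). Otherwise let $s\in[k+1,t]$ be the period of its last move up to $t$, and let $a=v_{s-1}$.

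- If $(s-1,a)\notin R$, its item precedes $R$ in step $s$. By the claim, $\Lambda_t(b)+E_1(b)\le C_t$.
- If $(s-1,a)\in R$, the claim shows that the plan is at $a$ throughout $[k,s-1]$. Hence $\Lambda_t(b)+E_2(b)\le C_t$.

This completes the induction. All tile points in period $n$ have labels, so Proposition 1 gives both assertions.

(*Running time*) There are $O(S)$ items over all steps. Given the offers, the values $\mu_t$ are found by sorting the items and scanning them once. The affine piece of $H_t$ on a tile is found by binary search.

Consider a tile $[k,\ell]\times W$. Up to a known constant, (1) is the lower envelope of the lines $z\mapsto F(k,a)+za$, evaluated at $z=\lambda_{t-1}-q_t$. We build this envelope once and query it by binary search. Likewise, $E_1$ is the lower envelope of at most $\ell-k$ lines in $b$. Finally, $E_2$ takes two applications of Proposition 2: one for the orders, and one for the sales with the levels reflected. The work for the tile is $O((\ell-k+1+|W|)\log(S+N))$. $\square$

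## 4. INVENTORY BOUNDS AND FIXED COSTS

Small tilings exist when the breakpoints strictly between the bounds move monotonically. The bounds themselves may vary arbitrarily.

- (A3) Each $H_t$ is finite exactly on a real interval $[L_t,U_t]$. There are $K$ given nondecreasing sequences $(m^j_t)_{t\in[0,n]}$ such that $B_t\subseteq\{L_t,U_t,m^1_t,\dots,m^K_t\}$.

LSBI satisfies (A3) with $K=0$, because its fixed inventory cost is a discontinuity at the lower bound.

**Theorem 4.** *Under (A1)–(A3), FCP can be solved in $O(\kappa^2n\log^2(\kappa n))$ time, where $\kappa=K+1$. In particular, LSBI can be solved in $O(n\log^2n)$ time.*

*Proof.* Sorting $m^1_t,\dots,m^K_t$ within each period keeps the sequences nondecreasing, so assume that they are sorted. Take as breakpoints $L_t$, $U_t$ and all $m^j_t$ between them. Then $N=O(\kappa n)$. With $m^0_t=-\infty$ and $m^{K+1}_t=\infty$, the open intervals

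$$D^j_t=\bigl(\max\{L_t,m^j_t\},\ \min\{U_t,m^{j+1}_t\}\bigr),\qquad j=0,\dots,K,$$

partition $[L_t,U_t]\setminus B_t$. Some may be empty. For $v\in D^j_t$, call $j$ the *band* of $(t,v)$.

(*The tiles*) Build a balanced binary tree whose nodes are intervals of periods, with root $[0,n]$ and single periods as leaves. For a node $I$, let $D^j_I=\bigcap_{t\in I}D^j_t$. Let $I^+$ be the parent of $I$, and put $D^j_{I^+}=\emptyset$ for the root.

The set $D^j_I\setminus D^j_{I^+}$ is a difference of nested intervals, so it has at most two components. For each component $J$, form the tile $I\times W$ with

$$W=\{v\in J: I\times\{v\}\text{ is contained in a track}\},$$

provided $W\neq\emptyset$. In addition, make each anchor a tile.

Condition (T3) is immediate. For fixed $t$, the components $J$ arising from the nodes $I\ni t$ partition $[L_t,U_t]\setminus B_t$, which gives (T2). If $(t,v)$ lies on a track and is not an anchor, then $v$ lies in such a component for some $I\ni t$. Since $H_s(v)$ is finite for all $s\in I$, the track contains $I\times\{v\}$. This gives (T1).

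(*Size*) Each node has at most $2\kappa$ tiles, so the numbers of periods in the tiles sum to $O(\kappa n\log n)$.

To count levels, delete the anchors from each track and cut the remainder wherever the band changes. Call the resulting parts *segments*. The band of $(t,v)$ is the number of $j\in\{1,\dots,K\}$ with $m^j_t<v$, which is nonincreasing in $t$. So each track has at most $K$ band changes. There are at most $N$ tracks and $N$ anchors, and therefore $O(\kappa^2n)$ segments.

A level $v$ occurs in a tile of node $I$ exactly when $I$ is a maximal node for which $I\times\{v\}$ lies in a segment. An interval of periods contains $O(\log n)$ maximal nodes. Hence $S=O(\kappa^2n\log n)$.

(*Construction*) Compute the intervals $D^j_I$ and the values $\max_{t\in I}L_t$ and $\min_{t\in I}U_t$ from the leaves up. The two ends of the track of an anchor are then found by a tree search in $O(\log n)$ time. Sorting the anchors by level and period groups them by track. The band changes on a track take $K$ binary searches. Each segment lists its maximal nodes, and one sort assembles the tiles.

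This work is within the stated bound, and Theorem 3 completes the proof. $\square$

**Example 1 (cont.)** Here $D^0_{[0,7]}=\emptyset$, $D^0_{[0,3]}=(6,9)$ and $D^0_{[2,3]}=(6,13)$. In step 3, the through tiles are $[0,3]\times\{8\}$ and $[2,3]\times\{9,10,11,12\}$. The old points have levels $4,6,13$, and the new points have levels $6,13,14,15$. The move from 9 to 12 is accounted for by $E_2$ in the second tile. $\square$

**Corollary 5.** *For finite time-varying bounds and nonnegative fixed costs, the following problems can be solved in $O(n\log^2n)$ time:*

1. *LSBI with nonnegative demands and bounded backlogging at fixed and linear cost;*
2. *the warehouse problem, in which each period has a sale followed by a purchase, both at fixed and linear cost and limited only by the stock bounds;*
3. *FCP with nonnegative demands, if each $c_t$ is finite exactly on an interval and its interior breakpoints belong to one set of $O(1)$ inventory values.*

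*Proof.* For part 2, use two nodes per period and $K=0$. For part 3, each of the given inventory values $w$ yields the nondecreasing sequence $d_{1t}+w$. Part 1 is the case $w=0$. $\square$

**Remark 1.** Suppose each order cost in LSBI is a minimum of fixed-plus-linear functions with nonnegative fixed parts, with $P\ge n$ such functions in total. This covers several suppliers and concave piecewise linear costs. Give each function its own node. Join the nodes of a period by arcs that allow all levels between $\min_tL_t$ and $\max_tU_t$ at no cost. Splitting an order does not help, since all of it can go to the used function with the least unit cost. The running time is $O(P\log^2P)$.

**Remark 2.** Van den Heuvel and Wagelmans (2008) reformulate certain models with remanufacturing, production time windows and cumulative capacities as lot sizing with bounded inventory. Theorem 4 applies to these reformulations when the costs are fixed and linear.

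## 5. GENERAL PIECEWISE LINEAR INVENTORY COSTS

**5.1. Arbitrary breakpoints.** Without (A3), we cut the horizon into intervals of periods, called *slabs*, and tile each one separately.

**Proposition 6.** *Suppose $[0,n]$ is partitioned into $r$ slabs, where slab $j$ has $n_j$ periods and $N_j$ breakpoints. Put $S=rN+\sum_jn_jN_j$. A tiling of size $O(S)$ can be built in $O(S\log N)$ time.*

*Proof.* Let $V=\bigcup_tB_t$. Fix a slab $I$ and let $B=\bigcup_{t\in I}B_t$. Make each point of $I\times B$ a tile.

Let $J$ be a component of $\mathbb R\setminus B$ that meets $V$. For each $t\in I$, the function $H_t$ is affine on $J$ or identically $\infty$ on $J$. Let $I'$ and $I''$ be the longest initial and final subintervals of $I$ on which the first case holds. They are disjoint unless both equal $I$. Take the distinct nonempty sets among $I'\times(V\cap J)$ and $I''\times(V\cap J)$ as tiles.

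Conditions (T2) and (T3) hold by construction. A track at a level in $J$ has its anchors outside $I$. It therefore meets $I$, if at all, in an initial or a final subinterval, which gives (T1). Slab $j$ contributes $O(N+n_jN_j)$ to the size. Its tiles are found by scanning the sorted set $V$ and making one binary search for each pair $(t,J)$. $\square$

**Theorem 7.** *Under (A1) and (A2), FCP can be solved in $O(N^{3/2}\log N)$ time.*

*Proof.* From left to right, take maximal slabs with at most $\sqrt N$ breakpoints. A period with more than $\sqrt N$ breakpoints forms its own slab. Two consecutive slabs together have more than $\sqrt N$ breakpoints, so $r=O(\sqrt N)$. Every period has a breakpoint, so $n_jN_j\le N$ for both kinds of slab. Apply Proposition 6 and Theorem 3. $\square$

**5.2. Scenario trees.** In *stochastic LSBI*, the periods $0,\dots,n$ are the nodes of a tree rooted at 0. The parent of $t$ replaces $t-1$ in the balance equation, and the costs are weighted by the node probabilities. The level of a node is its inventory plus the demand on its path from the root. As before, $H_t$ is finite on $[L_t,U_t]$ and has breakpoints $L_t$ and $U_t$.

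**Theorem 8.** *Stochastic LSBI on any scenario tree can be solved in $O(n^{5/3}\log n)$ time.*

*Proof.* Let $V$ be the set of all $L_t$ and $U_t$. The proof of Proposition 1 applies with runs defined as maximal connected sets of nodes at one level. So if the problem is feasible, some optimal plan has all its levels in $V$.

Let $G_t(v)$ be the least cost of the subtree of $t$, excluding the order at $t$, when $v_t=v$. Then

$$G_t=H_t+\sum_{c\text{ child of }t}\bar G_c,\qquad \bar G_t(v)=\min\Bigl\{G_t(v),\ \min_{v'\ge v}\bigl(f_t+p_t(v'-v)+G_t(v')\bigr)\Bigr\}.\tag{4}$$

By induction these functions are lower semicontinuous, since $v'$ ranges over a compact set. Put $k=\lceil n^{1/3}\rceil$. Call a node *small* if its subtree has at most $k$ nodes, and *large* otherwise.

(*Small nodes*) Consider a maximal subtree of small nodes. Let it have $s$ nodes, and let $V'$ be the set of their bounds. We claim that on each component $J$ of $\mathbb R\setminus V'$, every function (4) of this subtree is identically $\infty$, or is concave and piecewise linear with at most $2s$ breakpoints.

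Each $H_t$ is affine or identically $\infty$ on $J$. Sums preserve concavity and at most add the numbers of breakpoints. If $G_t$ is concave or infinite on every component, then lower semicontinuity shows that the inner minimum in (4) is attained at $v$ or in $V'$. The choice $v'=v$ is no better than $G_t(v)$. So on $J$, the function $\bar G_t$ is the minimum of $G_t$ and at most one line. This adds at most two breakpoints per node and proves the claim.

Each function thus has $O(s^2)$ breakpoints in all, and (4) computes all functions of the subtree explicitly in $O(s^3)$ time. The total over the maximal small subtrees is $O(nk^2)$.

(*Large nodes*) The large nodes form a tree with $O(n/k)$ leaves. This tree splits into $O(n/k)$ chains in which every node but the lowest has exactly one large child, namely the next node of its chain. We process the chains from the bottom up and keep function values only on $V$.

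A chain starts from the sum of $\bar G_c$ over the large children $c$ of its lowest node. These sums take $O(n^2/k)$ time in total. Going up the chain, (4) applies operations of three kinds:

- add $H_t$;
- add $\bar G_c$ for a small child $c$;
- pass from $G_t$ to $\bar G_t$.

With levels restricted to $\operatorname{conv}(V)$, each operation is one period of FCP. The first two kinds have no side arc. The third has $\varepsilon=-1$, costs $f_t$ and $p_t$, and zero inventory cost.

Give an operation of the second kind the size of its subtree as weight, and give the others weight one. The total weight is $O(n)$. So the sequences of operations can be cut into $O(n/k)$ groups, each of weight at most $k$. A group has at most $k$ periods and $O(k^2)$ breakpoints.

Turn each group into an instance of FCP by adding two periods. The first has the current function values as its costs on $V$. The last has no side arc and costs zero on $V$. Both cost $\infty$ outside $V$. Using these two periods and the group as three slabs, Proposition 6 gives a tiling of size $O(n+k^3)=O(n)$. Theorem 3 then gives the new values on all of $V$ in $O(n\log n)$ time.

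The only restriction this procedure places on a plan is that certain levels lie in $V$, so the least value at the root is optimal. A plan is recovered from the stored minimizers and the explicit functions. The total time is $O(nk^2+(n^2/k)\log n)=O(n^{5/3}\log n)$. $\square$

## 6. CONCLUDING REMARKS

Time-varying inventory bounds, fixed inventory costs, backlogging and fixed-charge sales add at most one logarithmic factor to the $O(n\log n)$ bound for uncapacitated lot sizing. The same method gives subquadratic algorithms for general piecewise linear inventory costs and for stochastic LSBI.

We have not closed the gap between $\Omega(n\log n)$ and $O(n\log^2n)$ for LSBI, and we do not claim that the exponents $3/2$ and $5/3$ are optimal. The results are worst-case bounds, and we have not tested the algorithms computationally.

## 7. APPENDIX: LOWER BOUNDS

Ben-Or (1983) proves that an algebraic computation tree deciding membership in a subset of $\mathbb R^m$ with $\nu$ connected components has depth at least $\gamma_1\log\nu-\gamma_2m$, for absolute constants $\gamma_1,\gamma_2>0$.

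**Proposition 9.** *An algebraic computation tree that computes the optimal value of LSBI has depth $\Omega(n\log n)$.*

*Proof.* Let $n=2m$, and let $\xi_1,\dots,\xi_m$ be reals between $1$ and $m$. Set $d_m=1$ and $d_{2m}=m$. All other demands and all inventory costs are zero. Choose the bounds so that $U_t=t$ for $t\le m$ and $U_t=m+1$ for $t>m$. With $\Phi=2m(m+1)$, set

$$p_t=0,\quad f_t=t^2,\qquad p_{m+j}=2\xi_j,\quad f_{m+j}=\Phi+\xi_j^2-2(m+1)\xi_j\qquad(t,j\in[1,m]).$$

Each half of the horizon needs an order, and one per half is optimal. Indeed, the orders of the first half can be merged into the last of them, and those of the second half into the one with the least unit cost.

Ordering $v\le t$ units in period $t$ and the rest in period $m+j$ costs $\Phi+t^2+\xi_j^2-2\xi_jv$. The optimum is therefore $\Phi+\min_{t,j}(t-\xi_j)^2$. The set of $\xi$ for which this is at least $\Phi+1/16$ has $(m-1)^m$ components. Ben-Or's theorem gives the bound. $\square$

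We next show the effect of dropping (A3). In *threshold LSBI*, the fixed cost $g_t\ge0$ is charged when $i_t>w_t$, as when stock beyond an in-house capacity $w_t$ requires a lease. If $d_{1t}+w_t$ is nondecreasing, Theorem 4 gives $O(n\log^2n)$ time. In general, Theorem 7 gives $O(n^{3/2}\log n)$.

The *minimum-weight triangle* problem asks for

$$\tau=\min_{r,k,j}\,(X_{rk}+Y_{kj}+Z_{rj}),$$

given $m\times m$ matrices $X,Y,Z$ with entries in $\{0,\dots,M\}$.

**Theorem 10.** *From $X,Y,Z$ one can construct, in $O(m^2)$ time, an instance of threshold LSBI whose optimal value is $\tau$ plus a known constant. It has $O(m^2)$ periods and integer data polynomially bounded in $m$ and $M$. Hence an $O(n^\gamma)$ algorithm for threshold LSBI, with $\gamma\ge1$, computes $\tau$ in $O(m^{2\gamma})$ time.*

*Proof.* All demands are zero, and all bounds equal $Q=m(m+1)$. Period 0 has no cost. All thresholds will be integers, so by Proposition 1 we consider only integer plans. Orders are allowed only where stated. At the end, each infinite $f_t$ can be replaced by a number exceeding twice the largest absolute total of the other costs.

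Any integer function $\phi$ on $\{0,\dots,Q\}$ can be imposed by a block of $Q$ periods without orders. Let $\Delta=2\max|\phi|$. For $w=0,\dots,Q-1$, use one period with threshold $w$ and fixed cost $\phi(w+1)-\phi(w)+\Delta\ge0$. Give one of these periods the linear cost $-\Delta$. Level $v$ then pays $\phi(v)-\phi(0)$, and we ignore the known constant $\phi(0)$.

The instance consists of an opening block, batches $j=1,\dots,m$, and a closing block. Put $e_r=r(m+1)$, $\Theta=3M+1$ and $Z_{r,m+1}=0$. The constant $\Phi$ is chosen below.

- The opening block charges
$$X_{rk}+\Theta k^2-(2m+1)\Theta k-\sum_{\rho=1}^{r-1}(mM+Z_{\rho1})$$
at level $e_r-k$, for $r,k\in\{1,\dots,m\}$. It charges $2\Phi$ at every other level.
- Batch $j$ starts with $m$ order periods. Order period $k'$ has unit cost $(2m+1-2k')\Theta$ and fixed cost $\Phi+\Theta k'^2+Y_{k'j}+(j-1)M$.
- Batch $j$ ends with $m$ periods indexed by $\rho$. Period $\rho$ has threshold $e_\rho-1$ and fixed inventory cost $M+Z_{\rho j}-Z_{\rho,j+1}\ge0$.
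- The closing block charges zero at $e_1,\dots,e_m$ and $2\Phi$ at every other level.

Over all plans, the terms not involving $\Phi$ have an absolute total bounded by a polynomial in $m$ and $M$. Choose $\Phi$ larger than twice this bound. An optimal plan then starts at some $e_r-k$, orders exactly once, and ends at some $e_{r'}$ with $r'\ge r$. Suppose it uses order period $k'$ of batch $j$.

For $\rho<r$, the plan exceeds the threshold $e_\rho-1$ in all batches and pays $mM+Z_{\rho1}$. These payments cancel the sum in the opening charge. For $r\le\rho\le r'$, it exceeds the threshold from batch $j$ on and pays $(m-j+1)M+Z_{\rho j}$. Its order has size $k+(r'-r)(m+1)$. Its total cost is therefore

$$
\begin{aligned}
\Phi+mM&+X_{rk}+Y_{k'j}+Z_{rj}+\Theta(k-k')^2\\
&+(2m+1-2k')\Theta(m+1)(r'-r)+\sum_{\rho=r+1}^{r'}\bigl((m-j+1)M+Z_{\rho j}\bigr).
\end{aligned}
$$

If $k'=k$ and $r'=r$, this equals $\Phi+mM+X_{rk}+Y_{kj}+Z_{rj}$, and every triple $(r,k,j)$ arises in this way. Otherwise it is at least $\Phi+mM+\Theta$, and $\Theta>\tau$. So the optimum is $\Phi+mM+\tau$. $\square$

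The first truly subcubic algorithm for minimum-weight triangles is recent. It follows from Alman and Vassilevska Williams (2026) and takes $O(m^{2.9995})$ time for polynomially bounded integer weights. By Theorem 10, any exponent below $3/2$ in Theorem 7 would give another such algorithm. A near-linear algorithm without (A3) would find minimum-weight triangles in nearly quadratic time.
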